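# Limits of Reranking Laws for Minimum Bayes Risk Decoding: A Worst-Case Converse

Claude

*Autonomous unpublished manuscript*

## Abstract

Reranking laws predict that the error of a generator-reranker system vanishes as more hypotheses are drawn, provided that the reranker is a suitably noisy copy of an oracle ranking. Minimum Bayes risk (MBR) decoders have no such oracle: they compare the hypotheses with one another. We determine how large a generator error rate they can correct, for independent hypotheses, a worst-case generator, and the best fixed utility function. When programs are judged by their integer outputs on an unknown subset of $s\ge2$ tests, the best reranker that sees only the hypotheses has threshold $1/s$, whereas the best MBR decoder has threshold $2^{-\Theta(s^2)}$. When answers must clear unknown cutoffs on $s\ge 2$ integer-valued criteria, the first threshold is again $1/s$, while the MBR threshold is $1/2$ for two criteria and zero for three or more. Both converses use the fact that outputs and criteria are unbounded. Finally, on any task of finite breadth $b$, a utility with $2b$ references attains at least a quarter of the optimal threshold, while $b-2$ references may be too few to attain a positive one.

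## 1 Introduction

A common way to make a language model more reliable is to sample $N$ hypotheses and keep one. Farinhas et al. (2024) describe this procedure as communication over parallel noisy channels. They prove that it is asymptotically error-free for every generator error rate $\epsilon<1$ when the reranker follows a Mallows or Zipf-Mandelbrot model. With independent hypotheses and a Mallows reranker, the error decays exponentially.

Both models are centered on the oracle ranking, so they give the receiver side information about which answers are acceptable. The decoder in their communication diagram, however, is a function of the received hypotheses. Most of the rerankers to which they fit their laws also work by consensus: voting over execution results (Shi et al., 2022), self-consistency (Wang et al., 2023), and MBR decoding with a learned metric (Eikema and Aziz, 2020; Fernandes et al., 2022). Each returns the hypothesis with the highest average **utility** against the sample.

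We ask how far the error-free guarantee can be extended to such decoders. Some restriction on $\epsilon$ is unavoidable, since a majority can be wrong. One might still expect a well-designed utility to do about as well as any other rule with the same information. We show that this is false. Our contributions, all for worst-case generators and a utility fixed before sampling, are the following:

- For selection by execution on $s$ tests of unknown relevance, with unbounded outputs, the best MBR decoder corrects an error rate of $2^{-\Theta(s^2)}$. A simple listwise rule corrects $1/s$ (§3.1).
- With three or more unbounded quality criteria and unknown cutoffs, every MBR decoder is asymptotically no better than a random reranker on some generator with arbitrarily small error rate. With two criteria, MBR decoding attains the optimal threshold (§3.2).
- Utilities with several references remove these obstructions. Over tasks of breadth at most $b$, where $b\ge3$, the number of references needed to guarantee a positive threshold is $b-1$ or $b$ (§4).

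**Notation.** We write $[n]=\{1,\dots,n\}$, $\delta_y$ for the point mass at $y$, and $e_i$ for the $i$th unit vector. The function $\operatorname{sgn}$ acts coordinatewise, $\operatorname{kl}$ is the binary relative entropy, and $D-i$ means $D\setminus\{i\}$.

## 2 A Communication-Theoretic Perspective of Blind Rerankers

A **task** consists of a countable set $\mathcal Y$ of answers and a family $\mathcal H$ of nonempty subsets of $\mathcal Y$. We regard the prompt as fixed. The true set of acceptable answers is some $H\in\mathcal H$, so $\mathcal H$ describes what the receiver still does not know after reading the prompt.

The generator draws $Y_1,\dots,Y_N$ independently from a distribution $P$. The pair $(H,P)$ is **$\epsilon$-noisy** if $P(H^c)\le\epsilon$. A **blind reranker** knows $\mathcal H$, sees the hypotheses, may randomize, and returns one of them. Let $P_{\rm err}(N)$ be the probability that its output lies outside $H$.

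> **Definition 1.** A reranker *tolerates* $\epsilon\in(0,1)$ if $P_{\rm err}(N)\to0$ for every $\epsilon$-noisy pair. The *capacity* $C$ of a task is the supremum of the rates tolerated by some blind reranker, or $0$ if there are none.

Let $\hat P$ be the empirical distribution of the hypotheses. A reranker **corrects a fraction $\kappa$** if, for every $H\in\mathcal H$, its output lies in $H$ whenever $\hat P(H^c)<\kappa$. The Chernoff bound then gives an exponential reranking law,
$$P_{\rm err}(N)\le e^{-N\operatorname{kl}(\kappa\|\epsilon)}\qquad\text{for every $\epsilon$-noisy pair with }\epsilon<\kappa.\tag{1}$$
All our positive results have this form.

We study two tasks with $\mathcal Y=\mathbb Z^s$ and $s\ge2$.

- **Execution.** An answer lists the outputs of a program on $s$ test inputs. The specification prescribes the outputs on some tests and leaves the others free. Thus $\mathcal H$ consists of the sets $\{y:y_i=v_i\text{ for all }i\in I\}$, with $I\subseteq[s]$ and $v\in\mathbb Z^I$.
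- **Criteria.** An answer lists its scores on $s$ criteria, such as adequacy and fluency. Each score must reach an unknown cutoff. Thus $\mathcal H$ consists of the sets $\{y:y_i\ge t_i\text{ for all }i\}$, with $t\in\mathbb Z^s$.

A set $S$ **exposes** an answer $z$ if some $H\in\mathcal H$ contains $S$ but not $z$. The **breadth** $b$ of a task is the supremum of the sizes of finite sets in which each element is exposed by the others. We also define
$$\operatorname{depth}_P(y)=\inf\{P(H^c):H\in\mathcal H,\ y\notin H\},\qquad\inf\emptyset=1.$$

The following benchmark, proved in App. A.1, expresses the capacity through strong centerpoints. The centerpoint constant for the criteria task is due to Ashok and Govindarajan (2015).

> **Proposition 1.** We have $C=\inf_P\max_{y\in\operatorname{supp}P}\operatorname{depth}_P(y)$, where $P$ ranges over finitely supported distributions. Returning the deepest hypothesis under $\hat P$ corrects a fraction $C$. Moreover $C\le1/b$, and $C=1/s$ for both tasks above.

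**Dependent hypotheses.** Farinhas et al. (2024) also let the hypotheses be independent given a Beta-distributed error rate $\tau$. In that model, blind rerankers have an error floor on the execution task. Let $H_i=\{y:y_i=0\}$. Given $\tau\ge1/s$, mix the uniform distribution on $e_1,\dots,e_s$ with the all-ones vector so that every $H_i$ has error rate $\tau$. Each possible output lies outside some $H_i$. Hence, for every $N$, some $H_i$ has $P_{\rm err}(N)\ge\mathbb P(\tau\ge1/s)/s$. From now on we consider independent hypotheses.

## 3 MBR Decoders with One Reference

> **Definition 2.** For a utility $u:\mathcal Y^{k+1}\to\mathbb R$, let $U(y,P)=\mathbb E\,u(y,W_1,\dots,W_k)$, where the $W_j$ are independent with law $P$. The *$k$-reference MBR decoder* returns the $Y_i$ maximizing $U(Y_i,\hat P)$, with ties going to the smallest index. We write $C_k$ for the capacity restricted to these decoders.

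Ordinary MBR decoding is the case $k=1$. The utility may be asymmetric, unbounded, and tailored to the task, and it may include a reference-free score of the candidate. Our converses also cover utilities that read the full text of an answer, since the generator can use a single text for each vector.

A decoder **collapses at $\epsilon$** if there is a finitely supported $\epsilon$-noisy pair on which either $P_{\rm err}(N)\to1$, or $P_{\rm err}(N)=\epsilon$ for all $N$. On that pair, it is asymptotically no better than picking a hypothesis at random.

### 3.1 Selection by execution

The two most familiar utilities fail at every error rate.

**Example 1.** Take $s=7$ and $H=\{y:y_1=1\}$. With probability $\epsilon$, the generator outputs $z=0$. Otherwise it sets $y_1=1$, puts zeros on three random tests among the other six, and fills the rest uniformly from a large finite set of nonzero values. Exact-match voting eventually selects $z$, the only frequent answer. Counting matching tests also selects $z$. Against an acceptable reference, $z$ scores $3$, while an acceptable candidate scores about $2.5$ on average.

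To avoid this failure, one extra agreement must be worth much more than the previous ones. A utility that steep, however, lets a rare wrong answer win by agreeing with itself. Our main result, proved in App. A.3, shows that no utility escapes this tension.

> **Proposition 2.** For the execution task, $C_1=2^{-\Theta(s^2)}$. More precisely:
>
> (a) The utility $u(y,w)=2^{\,s\,|\{i:\,y_i=w_i\}|}$ corrects a fraction $2^{-s^2-1}$.
>
> (b) For all sufficiently large $s$, every one-reference MBR decoder collapses at every $\epsilon\in[2^{-s^2/700},1)$.

The quadratic exponent comes from two effects. A wrong answer can agree partially with exponentially many groups of acceptable answers that agree little with each other. This forces the gain from one more agreement to grow by a factor $2^{\Omega(s)}$. The same constraint then recurs at $\Omega(s)$ successive levels of agreement.

### 3.2 Selection by quality criteria

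For the criteria task, the threshold drops to zero as soon as there are three criteria. The proof is in App. A.4.

> **Proposition 3.** Consider the criteria task.
>
> (a) If $s=2$, then for every $\kappa\in(0,1/2)$ some one-reference MBR decoder corrects a fraction $\kappa$. Hence $C_1=C=1/2$.
>
> (b) If $s\ge3$, then every one-reference MBR decoder collapses at every $\epsilon\in(0,1)$. Hence $C_1=0$, although $C=1/s$.

The decoder in (b) observes every score exactly, and the listwise rule of Proposition 1 achieves the exponential law (1) from the same data. **The failure is caused by averaging a pairwise utility, so a better metric cannot remove it.**

## 4 MBR Decoders with Several References

A utility that inspects several references together can check whether the candidate shares every property they have in common. We define the **hull utility**
$$u(y,w_1,\dots,w_k)=\mathbf 1\big[\{w_1,\dots,w_k\}\text{ does not expose }y\big],\tag{2}$$
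an analogue of simplicial depth (Liu, 1990). The next result is proved in App. A.5.

> **Proposition 4.** On a task of breadth $1\le b<\infty$, the hull utility corrects a fraction $1/(b(b+1))$ with $b$ references, and a fraction $1/(4b)\ge C/4$ with $2b$ references. On the criteria task, $C_2>0$ for every $s$.

No fixed number of references works for all tasks of positive capacity. The following construction is given in App. A.6.

> **Proposition 5.** For every $k\ge1$ and all sufficiently large $n$, there is a task with $n^{k+10}$ answers, breadth at most $k+2$, and $C_k\le2/n$. Consequently, there is a countable task of breadth at most $k+2$ with $C_k=0$.

By Proposition 4, all these tasks have $C\ge1/(4k+8)$.

## 5 Discussion and Related Work

Our results delimit the **reranking laws** of Farinhas et al. (2024) without contradicting them. Their theorems assume a law for the oracle rank of the selected hypothesis. Propositions 2 and 3 show that, on our tasks and at the stated error rates, no utility makes an MBR decoder follow such an error-free law for all generators.

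Existing **theory for MBR decoding** addresses different questions. Ichihara et al. (2025) bound the regret in expected utility, with a sampling term of order $N^{-1/2}$ under assumptions on the utility. Our obstruction persists when expected utilities are known exactly. Menet et al. (2026) compare functional similarity with exact equivalence for code selection and find similarity more robust. Chen et al. (2024) show that voting deteriorates on queries whose most likely answer is wrong. These works analyze given utilities, whereas our converses cover all utilities and apply to generators that are almost always right.

Selecting a sample point that lies in every heavy set is the **strong centerpoint** problem (Ashok and Govindarajan, 2015). We ask whether such a point can be found by maximizing an average. This relates to **property elicitation**, where losses with several observations are known to be more expressive (Casalaina-Martin et al., 2017). The lower bounds there concern recovering a prescribed statistic. Here any acceptable sample point is a valid output, so a converse must exclude every way of choosing one.

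Our proofs use the standard **Ramsey reduction** to order-invariant rules (Yao, 1981), and a lexicographic dichotomy in the spirit of Fishburn and Graham (1993). The proof of Proposition 4 uses the exchangeability argument behind the sampling lemma of Gärtner and Welzl (2001).

## 6 Conclusions

Without oracle information, error-free reranking has a threshold that depends on the task. Ordinary MBR decoding can fall far below it: $2^{-\Theta(s^2)}$ against $1/s$ on the execution task, and zero against $1/s$ with three or more criteria. Listwise selection attains the threshold, and utilities with enough references come within a factor of four.

## 7 Limitations and Broader Impacts

The converses are worst-case and asymptotic. In Propositions 2 and 3, the hard generator depends on the utility, and Ramsey's theorem makes its range of values very large. We do not claim that current models produce such distributions, and we report no experiments. The converses do not cover utilities that change with the sample or with $N$, or pipelines with several reranking stages. We leave open the constant in the exponent of Proposition 2, and whether $b-1$ references always suffice.

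For high-stakes uses, the results suggest that a low generator error rate and many samples do not by themselves make consensus decoding reliable.

## A Proofs

### A.1 Proof of Proposition 1

Let $\kappa$ be the stated infimum. The deepest hypothesis has depth at least $\kappa$ under $\hat P$, so it lies in every $H$ with $\hat P(H^c)<\kappa$. By (1), $C\ge\kappa$.

If $\kappa<\epsilon<1$, some finitely supported $P$ has, for each $y$ in its support, a set $H_y\not\ni y$ with $P(H_y^c)<\epsilon$. A blind reranker has the same output law on all the pairs $(H_y,P)$. These finitely many error probabilities therefore sum to at least $1$ for every $N$, so $\epsilon$ is not tolerated. Thus $C=\kappa$.

If each element of a finite set $T$ is exposed by the others, then each has depth at most $1/|T|$ under the uniform distribution on $T$. Hence $C\le1/b$. In both tasks, $T=\{-e_1,\dots,-e_s\}$ gives $C\le1/s$.

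For the reverse inequality, fix a finitely supported $P$. Let $B_i$ be the union of those sets $\{y:y_i\ne v\}$ (for execution) or $\{y:y_i<t\}$ (for criteria) that have mass below $1/s$. In the first case there is at most one such set, and in the second they are nested. So $P(B_i)<1/s$, and some support point avoids every $B_i$. That point has depth at least $1/s$. ∎

### A.2 A normal form for utilities that do not collapse

For a finite set $T\subseteq\mathcal Y$ and a one-reference utility $u$, put
$$f_{yz}(w)=u(y,w)-u(z,w),\qquad d(y,z)=\max_{w\in T}|f_{yz}(w)|.$$
Note that $d$ is symmetric and satisfies the triangle inequality. We first show that an exposed answer must lose by a margin.

> **Lemma 1.** Suppose that every singleton of $T$ equals $H\cap T$ for some $H\in\mathcal H$, and that the decoder does not collapse at $\epsilon$. Let $c=(\epsilon/2)^3$. Then $d(y,z)>0$ for distinct $y,z\in T$. Moreover, if $P$ is a distribution on $T$ whose support exposes $z\in T$, then
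> $$\mathbb E_Pf_{yz}\ge c\,d(y,z)\quad\text{for some }y\in\operatorname{supp}P.\tag{3}$$

*Proof.* If $d(y,z)=0$, take $H\cap T=\{y\}$ and $P=(1-\epsilon)\delta_y+\epsilon\delta_z$. All hypotheses tie and $Y_1$ is returned, so the error is always $\epsilon$. This is a collapse.

Put $\alpha=\epsilon/2$. We claim that, for distributions $P$ on $T$,
$$P(H^c)\le\alpha,\ z\in T\setminus H\quad\Longrightarrow\quad\mathbb E_Pf_{yz}\ge0\text{ for some }y\in H\cap\operatorname{supp}P.\tag{4}$$
Otherwise $z$ strictly outscores every acceptable support point. This remains true after mixing a small mass at $z$ into $P$, and the pair remains $\epsilon$-noisy. The law of large numbers then gives $P_{\rm err}(N)\to1$, again a collapse.

Now let $y\ne z$ and $w$ be arbitrary points of $T$. Apply (4) to $(1-\alpha)\delta_z+\alpha\delta_w$, with $z$ as the only acceptable point of $T$ and $y$ as the unacceptable one. This gives $(1-\alpha)f_{zy}(z)\ge\alpha f_{yz}(w)$. Taking $w=z$ shows $f_{zy}(z)\ge0$, so $f_{zy}(z)\ge\alpha f_{yz}(w)$ for all $w$. Using the same inequality with $y$ and $z$ exchanged, we also get $f_{zy}(z)\ge\alpha f_{yz}(y)\ge\alpha^2f_{zy}(w)$. Hence $f_{zy}(z)\ge\alpha^2d(y,z)$.

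Finally, suppose $\operatorname{supp}P$ exposes $z$, and apply (4) to $(1-\alpha)P+\alpha\delta_z$. Some $y\in\operatorname{supp}P$ satisfies $(1-\alpha)\mathbb E_Pf_{yz}\ge\alpha f_{zy}(z)\ge\alpha^3d(y,z)$. ∎

The **order type** of a tuple of points in $\mathbb Q^p$ records all comparisons, including equalities, within each coordinate. A **clock** is a coordinate together with a direction. It lets us call one point *earlier* or *later* than another.

> **Lemma 2.** Let "$S$ exposes $z$" be a relation between finite sets $S\subset\mathbb Q^p$ and points $z\notin S$. Assume that it depends only on order type and that $\{y\}$ exposes every $z\ne y$. Suppose that for every $L$ some utility on $T=[L]^p$ satisfies the conclusions of Lemma 1 for this relation, with a common $c>0$.
>
> Then there are a clock and a function $\varphi:\{-,0,+\}^p\to[-1,1]$ with the following property. Put $c'=c/(2p)$ and $\Phi_P(y)=\mathbb E_{W\sim P}\,\varphi(\operatorname{sgn}(W-y))$. Call $(P,z)$ *admissible* if $\operatorname{supp}P$ exposes $z$ and contains no point with the clock value of $z$. Then either (I) holds for all admissible pairs, or (II) holds for all admissible pairs:
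>
> **(I)** Some $y\in\operatorname{supp}P$ has $\Phi_P(y)\ge\Phi_P(z)+c'$.
>
> **(II)** Some $y\in\operatorname{supp}P$ later than $z$ has $\Phi_P(y)\ge c'$, or else $\operatorname{supp}P$ contains a point earlier than $z$ and $\Phi_P(z)\le-c'$.

*Proof.* **Passing to order types.** Let $g_{yz}=f_{yz}/d(y,z)$, which takes values in $[-1,1]$. We use the product Ramsey theorem (Graham et al., 1990). Given $n$ and a number of colors, it provides $L$ such that every coloring of the boxes $A_1\times\dots\times A_p\subseteq[L]^p$ with all $|A_l|=4$ is constant on the boxes inside some grid $B_1\times\dots\times B_p$ with all $|B_l|=n$.

Color a box by the values of $g_{yz}(w)$ and $\arctan(d(y,z)/d(y',z'))$ at all tuples of its points where they are defined. The values are indexed by position in the box and rounded to precision $1/n$. Discard the three largest elements of each $B_l$. Any tuple of at most four remaining points can be completed to a box by adding larger values. So on the remaining grid, these quantities are determined to within $1/n$ by the order type.

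There are finitely many order types. Along a subsequence of $n$, the values of $g$ and the distance ratios therefore converge for every type, the ratios in $[0,\infty]$. Any finite configuration in $\mathbb Q^p$ has a copy of the same order type in all large grids. Limits below are taken along such copies. By (3) and finiteness of the support, if $\operatorname{supp}P$ exposes $z$ then
$$\lim\mathbb E_Pg_{yz}\ge c\quad\text{for some }y\in\operatorname{supp}P.\tag{5}$$

**Comparing scales.** Let $o$ be a *lower corner*, meaning a point below all points under consideration in every coordinate, or an *upper corner*, defined likewise. For each kind of corner, $\rho(y,z)=\lim d(y,o)/d(z,o)$ depends only on $\operatorname{sgn}(y-z)$. The three points $z$, $y$, $2y-z$ give $\rho=\rho^2$, so $\rho\in\{0,1,\infty\}$. Declaring $y\succeq z$ when $\rho(y,z)\ge1$ thus defines a translation-invariant total preorder. Once a kind of corner is chosen, we set
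$$\varphi(\operatorname{sgn}(w-y))=\lim g_{yo}(w).$$

**Case 1: one of the two preorders is nontrivial.** Use that corner. For this paragraph, orient the axes so that every $e_l\succeq0$, and choose $j$ with $e_j\succeq e_l$ for all $l$. Then $e_j\succ0$, since otherwise all vectors would be equivalent. The set of vectors $\succeq0$ is closed under addition, and membership in it depends only on signs. It therefore contains $\lambda e_j+\mu e_l$ for all $l\ne j$, $\lambda>0$ and $\mu\in\mathbb Q$. Any vector with positive $j$th coordinate is a sum of such vectors and a positive multiple of $e_j$, so it is $\succ0$.

Take this directed coordinate as the clock. If $y$ is later than $z$, then $d(z,o)/d(y,o)\to0$. Since $f_{yz}=f_{yo}-f_{zo}$, we obtain $\lim g_{yz}(w)=\varphi(\operatorname{sgn}(w-y))$. Together with $g_{yz}=-g_{zy}$, this turns (5) into (II).

**Case 2: both preorders are trivial.** Use a lower corner. All distances to $o$ are asymptotically equal, so $\Delta(y,z)=\lim d(y,z)/d(z,o)$ is a pseudometric that depends only on $\operatorname{sgn}(y-z)$. If $y$ is below $z$ in every coordinate, then $z$ is an upper corner for $y$ and $o$, which gives $\Delta(y,z)=1$. By the triangle inequality, some coordinate $j$ has $\Delta(y,y+\lambda e_j)\ge1/p$ for all $\lambda\ne0$. Take it as the clock, in either direction.

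If $y_j\ne z_j$, choose $y'=y+\lambda e_j\ne y$ with $\operatorname{sgn}(y'-z)=\operatorname{sgn}(y-z)$. Then $1/p\le\Delta(y,y')\le2\Delta(y,z)$. For the point $y$ given by (5),
$$\Phi_P(y)-\Phi_P(z)=\Delta(y,z)\lim\mathbb E_Pg_{yz}\ge c',$$
which is (I). ∎

Applying (II) to a point mass shows that
$$\text{under (II),}\qquad\varphi(\operatorname{sgn}(w-z))\le-c'\quad\text{whenever $w$ is earlier than $z$.}\tag{6}$$

### A.3 Proof of Proposition 2

**Part (a).** Suppose $\hat P(H^c)<2^{-s^2-1}$. Let $z\notin H$ be a hypothesis, and let $i$ be a test on which it violates the specification. Let $G$ be the contribution of acceptable references to $U(z,\hat P)$. Since $u\ge1$, we have $G\ge1/2$. Unacceptable references contribute less than $1/2$, so $U(z,\hat P)<2G$.

Classify the acceptable references by the set $A\subseteq[s]-i$ of tests on which they agree with $z$. There are at most $2^{s-1}$ classes, so some class has mass $\mu$ with $\mu2^{s|A|}\ge2^{1-s}G$. Any member $y$ of this class agrees with all its members on $A\cup\{i\}$. Hence
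$$U(y,\hat P)\ge\mu2^{s(|A|+1)}\ge2G>U(z,\hat P),$$
and $z$ is not selected.

**Part (b).** Suppose some decoder does not collapse at $\epsilon$. In this task, $S$ exposes $z$ exactly when some coordinate is constant on $S$ and takes a different value at $z$. Lemmas 1 and 2 apply with $p=s$ and $c'=(\epsilon/2)^3/(2s)$. Let $m=\lfloor(s-1)/2\rfloor$. We first reduce $\varphi$ to a function of agreement sets.

> **Lemma 3.** There are a function $F:2^{[m]}\to[-1,1]$ and labels $\sigma(D,i)\in\{\pm1\}$, for $i\in D\subseteq[m]$, with the following property. Let $\mathcal D$ be a nonempty family of sets of size at least $2$ that all contain $i$ and have the same label $\sigma(D,i)$. Then some $D'\in\mathcal D$ satisfies
> $$\frac1{|\mathcal D|}\sum_{D\in\mathcal D}\big[F(D\cap D')-F(D-i)\big]\ge c'.\tag{7}$$

*Proof.* **Coordinates.** Exposure is unchanged by reversing an axis, so we may assume that later means a larger clock value. Group $2m$ of the other coordinates into pairs. For each pair, consider the four sign patterns that are $0$ on one member, nonzero on the other, and $-$ on all remaining coordinates. Choose one of the four that minimizes $\varphi$. Call the member on which it vanishes *main*, and the other its *partner*. Index the main coordinates by $[m]$, and let $\xi_i$ be the sign of the chosen pattern on the partner of $i$.

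For $x\in\mathbb Z^m$ and $t\in\mathbb Z$, let $\langle x,t\rangle$ be the point with main coordinates $x$, with value $-\xi_it$ on the partner of each $i$, and with value $t$ on the clock and on any leftover coordinate. When $t\ne t'$, the sign pattern of $\langle x',t'\rangle-\langle x,t\rangle$ is determined by $\pi=\operatorname{sgn}(x'-x)$ and $\omega=\operatorname{sgn}(t'-t)$. Write $\varphi(\pi,\omega)$ for its value, and define
$$F(A)=\max\{\varphi(\pi,\omega):\ \pi\text{ has zero set exactly }A,\ \omega=\pm1\}.$$
Fix a maximizer $(\pi^A,\omega^A)$, and put $\sigma(D,i)=\pi^{D-i}_i$.

**The generator.** Let $\mathcal D$ and $i$ be as in the statement, with common label $\sigma$, and let $z=0$. For each $D\in\mathcal D$, create a group of $n$ points $\langle x,t\rangle$ with
$$x_i=\sigma,\qquad x_l=h\,\pi^{D-i}_l\quad(l\ne i),\qquad t=h\,\omega^{D-i}.$$
Here each point has its own positive integer $h$, and these integers are distinct across all groups. Let $Q$ be uniform on all these points. The pair $(Q,z)$ is admissible because of coordinate $i$.

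Two distinct points from groups $D$ and $D'$ have different clock values, and their main coordinates agree exactly on $D\cap D'$. This includes the case $D=D'$. Therefore, for $y$ in group $D'$,
$$\Phi_Q(z)=\frac1{|\mathcal D|}\sum_DF(D-i),\qquad\Phi_Q(y)\le\frac1{|\mathcal D|}\sum_DF(D\cap D')+\frac2n.$$
The last term accounts for the reference $y$ itself. It suffices to find $y\in\operatorname{supp}Q$ with $\Phi_Q(y)\ge\Phi_Q(z)+c'$, and then let $n\to\infty$. Under (I), such a point is given directly.

**Alternative (II).** We first check that $F(A)>0$ for every nonempty $A$. Take the uniform distribution on the $n$ points with $x_l=1$ on $A$, $x_l=h$ off $A$, and $t=h$, for $h\in[n]$. These points expose $0$ and are later than it, and each has score at most $F(A)+2/n$. So (II) gives $F(A)\ge c'$. By (6), it follows that $\omega^A=+1$. Since each $D-i$ is nonempty, all points of $Q$ are later than $z$, and $\Phi_Q(z)>0$.

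Now add a point $w$ that equals $\sigma$ on the main coordinate $i$, equals $0$ on its partner, and lies below $z$ and all points of $Q$ on every other coordinate. For $y\in\operatorname{supp}Q$, the pattern $\operatorname{sgn}(w-y)$ is the minimizing pattern chosen for this pair of coordinates. The pattern $\operatorname{sgn}(w-z)$ is another of the same four. With (6), this gives
$$\varphi(\operatorname{sgn}(w-y))\le\varphi(\operatorname{sgn}(w-z))<0.$$
Choose $\theta\in(0,1)$ so that $P=(1-\theta)Q+\theta\delta_w$ has $\Phi_P(z)=0$. The pair $(P,z)$ is admissible, so (II) yields $y\in\operatorname{supp}Q$ with
$$c'\le\Phi_P(y)-\Phi_P(z)\le(1-\theta)\big(\Phi_Q(y)-\Phi_Q(z)\big).$$
This is the required point. ∎

> **Lemma 4.** If a function $F:2^{[m]}\to[-1,1]$ has the property in Lemma 3 with $c'>0$, then $c'\le2^{-(1/50-o(1))m^2}$ as $m\to\infty$.

*Proof.* Applying (7) to a single set gives $F(D)-F(D-i)\ge c'$ whenever $i\in D$ and $|D|\ge2$. In particular, $F$ is increasing on nonempty sets. Let $i(D)$ maximize $F(D-i)$ over $i\in D$, and put
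$$\gamma(D)=F(D)-F(D-i(D))\in[c',2].$$

Let $r=\lfloor m/5\rfloor$. For $2r\le\ell\le m/2$, put $\gamma_\ell=c'2^{r(\ell-2r)}$. Call an $\ell$-set $D$ *weak* if $\gamma(D)<\gamma_\ell$, and let $\nu_\ell$ be the fraction of $\ell$-sets that are weak. Then $\nu_{2r}=0$. We show that, for large $m$ and $2r<\ell\le m/2$,
$$\nu_\ell\le2\nu_{\ell-1}+32m\,2^{-r}.\tag{8}$$

For an $\ell$-set $D$, let $J(D)=\{j\in D:D-j\text{ is not weak}\}$. If $|J(D)|<r$, then more than half of the sets $D-j$ are weak. By Markov's inequality, this happens for at most a fraction $2\nu_{\ell-1}$ of the $\ell$-sets.

Split the weak $\ell$-sets with $|J(D)|\ge r$ into $2m$ classes according to $i(D)$ and $\sigma(D,i(D))$. Put $X=2^{1-r}\binom m\ell$. To prove (8), it suffices to show that each class $\mathcal W$ has fewer than $8X$ members. Since $\binom m\ell\ge2^\ell\ge2^{2r}$, we have $X/2\ge2^r\ge m^2$ for large $m$.

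Say that $D'$ is *close to* $D$ if $J(D)\subseteq D'$ or $|D\setminus D'|\le1$. For $D\in\mathcal W$, the number of $\ell$-sets close to $D$ is at most
$$(\ell/m)^r\binom m\ell+m^2\le X.$$
Suppose $|\mathcal W|\ge8X$. By averaging, at least half of the sets $D'\in\mathcal W$ are close to at most $2X$ members of $\mathcal W$. Let $\mathcal D$ consist of these sets, so that $|\mathcal D|\ge4X$, and let $i$ be the common value of $i(D)$. Fix any $D'\in\mathcal D$ and consider the terms of the sum in (7).

- The term $D=D'$ equals $\gamma(D')$, which is less than $2^r\gamma_{\ell-1}$.
- Every other term is at most $0$. Indeed, for $j\in D\setminus D'$ we have $F(D\cap D')\le F(D-j)\le F(D-i)$.
- For at least $2X$ sets $D\in\mathcal D$, the set $D'$ is not close to $D$. For these, pick $j\in J(D)\setminus D'$ and a different $j'\in D\setminus D'$. Then
$$F(D\cap D')\le F(D-j-j')\le F(D-j)-\gamma(D-j)\le F(D-i)-\gamma_{\ell-1}.$$

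The sum is therefore less than $(2^r-2X)\gamma_{\ell-1}<0$ for every $D'\in\mathcal D$. This contradicts (7) and proves (8).

Let $R=\lfloor m/2\rfloor-2r=m/10+O(1)$. Iterating (8) gives $\nu_{\lfloor m/2\rfloor}\le32m\,2^{R-r}$, which is below $1$ for large $m$. Some set at this level is therefore not weak, so $c'2^{rR}\le2$. Finally, $rR=(1/50-o(1))m^2$. ∎

Substituting $m=s/2+O(1)$ and $c'=(\epsilon/2)^3/(2s)$ gives $\epsilon\le2^{-(1/600-o(1))s^2}$. For large $s$ this is less than $2^{-s^2/700}$, which proves part (b). ∎

### A.4 Proof of Proposition 3

**Part (a).** Choose $K>1/(1-2\kappa)$ and set
$$u(y,w)=K^{y_1}\big(\mathbf 1[w_2\le y_2]-\kappa\big).$$
Suppose $\hat P(H^c)<\kappa$, where $H$ has cutoffs $t_1,t_2$. The acceptable hypothesis with the largest second coordinate has score at least $K^{t_1}(1-2\kappa)>K^{t_1-1}$. A hypothesis $z$ with $z_1<t_1$ has score at most $K^{t_1-1}$. A hypothesis with $z_2<t_2$ has negative score, because every $w$ with $w_2\le z_2$ is unacceptable. So the output is acceptable.

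**Part (b).** Suppose some decoder does not collapse at $\epsilon$. Embed $[L]^2$ in $\mathbb Z^s$ by
$$(x,t)\mapsto(x,\ t,\ -Lt-x,\ 0,\dots,0).$$
No image point dominates another, so every singleton of the image is cut out by an acceptable set. A set $S$ exposes $z$ in each of the following situations:

- $S$ is a singleton other than $\{z\}$;
- $z$ is strictly below all of $S$ in $x$;
- $z$ is strictly below all of $S$ in $t$, or strictly above all of $S$ in $t$.

These situations define a relation that depends only on order type. Lemmas 1 and 2 apply to it with $p=2$.

Use *higher* and *lower* for the coordinate that is not the clock. Put
$$a=\varphi(\text{later, higher}),\qquad a'=\varphi(\text{earlier, lower}),\qquad a''=\varphi(\text{earlier, higher}).$$
Fix $n>2/c'$. Let $Q$ be uniform on a chain of $n$ points, each later and higher than the previous one. Every chain point $y$ satisfies
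$$\Phi_Q(y)\le\max(a,a')+2/n.\tag{9}$$
The chain is strictly monotone in $t$, so it exposes any point that extends it at either end. Such a point has score $a$ at the start and $a'$ at the end. Taking the better end, (9) contradicts (I).

Assume (II). By (6), both $a'$ and $a''$ are negative. Let $z$ extend the chain at its start. No chain point is earlier than $z$, so (II) and (9) give $a>0$.

Add a point $w$ that is earlier than $z$ and higher than the whole chain. Choose $\theta\in(0,1)$ with $(1-\theta)a+\theta a''=0$, and let $P=(1-\theta)Q+\theta\delta_w$. Since $z$ is lower than every support point, $(P,z)$ is admissible. But $\Phi_P(z)=0$, and every chain point satisfies
$$\Phi_P(y)\le(1-\theta)(a+2/n)+\theta a''<c'.$$
This contradicts (II). ∎

### A.5 Proof of Proposition 4

Let $W_0,\dots,W_k$ be independent with law $\hat P$. Suppose that, for every $\hat P$, the set $\{W_1,\dots,W_k\}$ fails to expose $W_0$ with probability at least $\lambda$. Under the utility (2), some hypothesis then has score at least $\lambda$. An answer outside $H$ is exposed whenever all $k$ references lie in $H$, so its score is at most $k\hat P(H^c)$. The decoder therefore corrects a fraction $\lambda/k$.

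Among $k+1$ points, those exposed by the others are distinct and number at most $b$. By exchangeability, we may take $\lambda=1-b/(k+1)$. The choices $k=b$ and $k=2b$ give the stated fractions, and $C\le1/b$ by Proposition 1.

For the criteria task, we use the Erdős–Szekeres theorem: every sequence of $n^2+1$ numbers has a weakly monotone subsequence of length $n+1$. Sort any $M=2^{2^{s-1}}+1$ points by their first coordinate, and apply the theorem to each other coordinate in turn. This leaves three points that are weakly monotone in every coordinate. The middle one is not exposed by the outer two. A union bound over ordered triples of $M$ independent samples shows that $\lambda=M^{-3}$ works for $k=2$. ∎

### A.6 Proof of Proposition 5

**A family of small breadth.** Let $V=n^{k+10}$ and $B=n^3V^{k+1}$. Draw $2B$ independent uniform $n$-subsets $S_j$ of $\mathcal Y=[V]$. A *simplex* is a $(k+3)$-set $T$ together with distinct indices $j(y)$, for $y\in T$, such that $T-y\subseteq S_{j(y)}$. The expected number of simplices is at most
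$$V^{k+3}\Big(2B\,(n/V)^{k+2}\Big)^{k+3}=(2n^{k+5})^{k+3}.$$
For large $n$, this is at most $B=n^{k^2+11k+13}$. Fix an outcome with at most $B$ simplices, delete one index from each, and keep $B$ of the remaining sets.

For any choice of $z_j\in S_j$, the sets $H_j=S_j-z_j$ form a task of breadth at most $k+2$. Otherwise, there would be $k+3$ points each exposed by the others, and the sets witnessing this would give a simplex.

**Counting utilities.** For each $j$, fix an ordered product grid of distributions on $S_j$. In this grid, each of the first $n-1$ probabilities takes $kn^2+1$ values, so close to $1/n$ that all $n$ probabilities lie in $(0,2/n)$.

For a utility $u$, the differences $U(y,P)-U(y',P)$ with $y,y'\in S_j$ are polynomials of degree at most $k$ in these $n-1$ variables. The product of the nonzero ones has degree at most $kn^2$, so it does not vanish on the whole grid. Let $P_j$ be the first grid point with the fewest tied pairs. Two answers then tie at $P_j$ only if they tie under every distribution on $S_j$. Let $w_j(u)$ be the smallest maximizer of $U(\cdot,P_j)$ in $S_j$.

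The vector $(w_j(u))_j$ is determined by the signs of at most $M=Bn^2(kn^2+1)^{n-1}$ linear forms in the $V^{k+1}$ values of $u$. An arrangement of $M$ hyperplanes in dimension $q$ has at most $\sum_{i\le q}2^i\binom Mi\le(2M+1)^q$ faces. Hence at most $\exp(O_k(V^{k+1}n\log n))$ different vectors occur.

**Choosing the wrong answers.** Pick the $z_j$ independently and uniformly. A fixed vector has $w_j\ne z_j$ for all $j$ with probability $(1-1/n)^B\le\exp(-n^2V^{k+1})$. For large $n$, a union bound gives a choice such that every utility has $w_j(u)=z_j$ for some $j$.

For that $j$, the pair $(H_j,P_j)$ is $(2/n)$-noisy. With probability tending to one, $U(\cdot,\hat P)$ has the same maximizers in $S_j$ as $U(\cdot,P_j)$. On this event, the decoder returns $z_j$ whenever $Y_1=z_j$. Thus $\liminf_NP_{\rm err}(N)\ge P_j(z_j)>0$, and $C_k\le2/n$.

Finally, take the disjoint union of these tasks over all large $n$. If a set has at least three points, each exposed by the others, then any two of its points share an acceptable set. Such a set lies in a single component. The union therefore has breadth at most $k+2$, and $C_k=0$. ∎
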